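# Sequential entry and exit decisions: a cube-root law for pathwise optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bronstein and Zervos solved an ergodic entry and exit problem for a one-dimensional diffusion. They showed that, almost surely, no competitor gets ahead of their strategy by an amount linear in the horizon $T$. We determine how far ahead a competitor can get. Suppose that the diffusion is positive recurrent, the running payoff changes sign once, from negative to positive, and the switching cost is low enough for repeated switching to pay. If the payoff and the volatility are continuous at the two optimal thresholds, then the answer, in the sense of an upper limit, is an explicit constant times $T^{1/3}(\log\log T)^{2/3}$. Moreover, no strategy can guarantee a smaller constant. We also obtain bounds for all other values of the switching cost. With local time in place of $T$, the results hold for null recurrent diffusions as well.

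## 1 Introduction

We study a project that is either "active" or "passive". Being active earns an additional payoff at a rate $h(X_t)$, where $X$ is a one-dimensional diffusion representing a price or a demand. Each round trip between the two modes costs $K>0$. Models of this kind go back to Brennan and Schwartz [BS85] and Dixit [D89]. Discounted versions are solved by Bayraktar and Egami [BE10] and Xia and Yao [XY26], among others, and long-run versions are studied by Bayraktar, Cosso and Pham [BCP17].

Bronstein and Zervos [BZ06, Theorem 7] maximised the long-term average payoff when $X$ is positive recurrent and $h$ is strictly increasing. If $h$ changes sign, they found a critical cost $G^*\in\,]0,\infty]$. For $K<G^*$, it is optimal to enter at a threshold $\beta$ and to exit at a threshold $\alpha<\beta$. For $K\ge G^*$, it is optimal to stay in one mode. Their strategy $Z^*$ is pathwise optimal, in that any other strategy earns at most $o(T)$ more by time $T$. As they point out, such a criterion is satisfied by a great many strategies.

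We replace this $o(T)$ by the true rate. Let $X$ be positive recurrent, let $K<G^*$, and let $h$ and the volatility be continuous at $\alpha$ and $\beta$. Our main result, Theorem 6, gives an explicit $c>0$ with two properties.

- Every strategy leads $Z^*$ by at most $(c+o(1))\,T^{1/3}(\log\log T)^{2/3}$, almost surely.
- Every strategy, $Z^*$ included, has a competitor that leads it by at least $(c-o(1))\,T^{1/3}(\log\log T)^{2/3}$ at arbitrarily large times, almost surely.

Thus $Z^*$ is minimax optimal on the finest scale at which a guarantee is possible.

The theorem also treats $K\ge G^*$. If the two constant modes have different average payoffs and $K>G^*$, then the lead is bounded by a random variable with an exponential tail. At $K=G^*$, under a power-tail condition, we find its order, and every exponent in $]0,1/2[$ occurs. If the two averages coincide, the order is $\sqrt{T\log\log T}$. Throughout, $h$ need only change sign once, from negative to positive. Positive recurrence serves only to convert local time into calendar time.

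General conditions for almost sure optimality are given by Dai Pra, Di Masi and Trivellato [DDT01] and Belkina and Rotar [BR05]. The closest sharp result concerns the linear-quadratic regulator. There, Belkina, Kabanov and Presman [BKP03] bounded a competitor's lead, which they call the deficiency process, by a multiple of $\log T$, and this order cannot be improved (see also Nagaev and Presman [NP98]). For finite Markov decision processes, Sayedana, Caines and Mahajan [SCM24] obtain bounds of order $\sqrt T$ on the difference between optimal stationary policies. For the present model, the verification argument of [BZ06] and the law of the iterated logarithm give $O(\sqrt{T\log\log T})$ when $K<G^*$. We know of no earlier sharp rate for a switching problem.

Two of our ideas are borrowed. Writing the lead as a martingale minus a loss, and comparing the loss with the martingale's bracket, is the approach used for the regulator. The exponent $1/3$ comes from balancing a linear variance against a quadratic mean, as in the cube-root asymptotics of Chernoff [C64] and Kim and Pollard [KP90]; see Dümbgen, Wellner and Wolff [DWW16] for an iterated logarithm law in that setting. The new work lies in carrying out this balance over all adapted strategies, and in the matching lower bound against an arbitrary strategy.

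Section 2 states the problem. Section 3 reduces it to one for a Brownian motion and introduces two examples. Section 4 derives the decomposition of the lead, and Section 5 contains the main theorem. Three lemmas are proved in the Appendix.

## 2 Problem formulation

The state process satisfies
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\mathbb R. \tag{1}$$
Given the point $\gamma$ of Assumption 2 below, we define the scale function and the speed measure by
$$p(\gamma)=0,\qquad p'(x)=\exp\Big(-2\int_\gamma^x\frac{\mu(s)}{\sigma^2(s)}\,ds\Big),\qquad m(dx)=\frac{2\,dx}{\sigma^2(x)p'(x)}.$$

**Assumption 1** The functions $\mu,\sigma$ are Borel, $\sigma^2>0$, $(1+|\mu|)/\sigma^2$ is locally integrable, and $p(\pm\infty)=\pm\infty$.

**Assumption 2** We have $K>0$. The Borel function $h$ is locally $m$-integrable, and, for some $\gamma\in\mathbb R$, $h<0$ on $]-\infty,\gamma[$ and $h>0$ on $]\gamma,\infty[$.

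Under Assumption 1, (1) has a non-explosive, recurrent weak solution [KS88, Section 5.5]. We fix any such solution whose filtration satisfies the usual conditions, and an initial mode $z\in\{0,1\}$.

**Definition 1** A *strategy* is an adapted càglàd process $Z$ with values in $\{0,1\}$ and $Z_0=z$. With $\Delta Z_t=Z_{t+}-Z_t$, a time $t$ is an *entry* if $\Delta Z_t=1$, and an *exit* if $\Delta Z_t=-1$.

The payoff of $Z$, and its *lead* over a strategy $Z^\circ$, are
$$R_T(Z)=\int_0^T Z_th(X_t)\,dt-K\sum_{t<T}\mathbf 1_{\{\Delta Z_t=1\}},\qquad D_T(Z,Z^\circ)=R_T(Z)-R_T(Z^\circ).$$
In the notation of [BZ06], $h=h_1-h_0$ and $K=K_1+K_0$. Using their original payoffs changes $D_T$ by at most $|K_0|$.

Besides Assumption 1, they require that $\sigma$ be locally bounded, that $m(\mathbb R)<\infty$, and that $h$ be $m$-integrable and strictly increasing. Such an $h$ either satisfies Assumption 2 or has constant sign. In the latter event, no strategy ever leads the appropriate constant strategy by more than $K$, so we leave that case aside.

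Our clock is $\ell_T$, one half of the local time of $p(X)$ at $0$. We shall see that
$$\ell_T/T\to1/m(\mathbb R)\quad\text{a.s., if } m(\mathbb R)<\infty. \tag{2}$$
We write $\Lambda(y)=\log\log(y\vee16)$ and, for $s>0$,
$$\varphi_s(y)=y^{\frac{s}{1+2s}}\Lambda(y)^{\frac{1+s}{1+2s}},\qquad \varphi(y)=\varphi_1(y)=y^{1/3}\Lambda(y)^{2/3},\qquad \psi(y)=\sqrt{y\Lambda(y)}.$$

**Definition 2** Let $Z^*$ be the strategy specified in Section 4. We say that $\mathrm U(g,c)$ holds if, for every strategy $Z$,
$$\limsup_{T\to\infty}\frac{D_T(Z,Z^*)}{g(\ell_T)}\le c\quad\text{a.s.}$$
We say that $\mathrm L(g,c)$ holds if, for every strategy $Z^\circ$, there is a strategy $Z$ such that
$$\limsup_{T\to\infty}\frac{D_T(Z,Z^\circ)}{g(\ell_T)}\ge c\quad\text{a.s.}$$

When both hold, $c$ is the best constant that any strategy can guarantee, and $Z^*$ guarantees it.

## 3 Examples and problem simplifications

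Define $f$ by
$$f(p(x))=\frac{2h(x)}{\sigma^2(x)p'(x)^2}.$$
The measure $f(y)\,dy$ is the image of $h\,dm$ under $p$. Hence $f$ is locally integrable, negative on $]-\infty,0[$ and positive on $]0,\infty[$.

**Example 1** If $X$ is a standard Brownian motion and $h(x)=x$, then $f(y)=2y$. This example lies outside [BZ06], because $m(\mathbb R)=\infty$.

**Example 2** Let $P=e^X$ be the Cox-Ingersoll-Ross process $dP_t=(\nu-P_t)\,dt+\sqrt{2P_t}\,dW_t$ with $\nu>1$, and let $h=P-c_0$ with $0<c_0<\nu$. As a function of $P$, the scale function has derivative proportional to $P^{-\nu}e^P$. As $P\downarrow0$, we therefore have $|p|\asymp P^{1-\nu}$ and $|f|\asymp P^{2\nu-1}$, so
$$|f(y)|\asymp|y|^{-2-1/(\nu-1)}\quad\text{as }y\to-\infty.$$
Here $\asymp$ means that the ratio is bounded away from $0$ and $\infty$. Also, $\int h\,dm>0$, because the stationary mean of $P$ is $\nu$.

The bracket of the local martingale $p(X)$ is continuous, strictly increasing and unbounded. Using it as a clock turns $p(X)$ into a Brownian motion $B$ in a filtration $(\mathcal G_t)$, and maps strategies bijectively onto strategies. From now on we work in this clock, in which
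$$R_t(Z)=\frac12\int_0^tZ_sf(B_s)\,ds-K\sum_{s<t}\mathbf 1_{\{\Delta Z_s=1\}},\qquad \ell_t=\tfrac12L^0_t,$$
where $L^y$ is the local time of $B$ at $y$. Definition 2 is unaffected.

We use the following standard facts [RY99, Chapters II, IV–VI, X and XII].

**(S1)** For $g\in L^1(\mathbb R)$, $\int_0^tg(B_s)\,ds/\ell_t\to2\int g$ and $L^y_t/\ell_t\to2$ a.s. This gives (2). The number of downcrossings of $[y,y']$ by time $t$, divided by $\ell_t$, tends to $1/(y'-y)$ a.s. The number of excursions from $0$ that reach $-r$ before $\ell$ exceeds $n$ is Poisson with mean $n/r$.

**(S2)** A continuous local martingale $N$ with $N_0=0$ is a Brownian motion time-changed by $\langle N\rangle$. For each $\varepsilon>0$, the process $N-(1+\varepsilon)\sqrt2\,\psi(\langle N\rangle)$ is a.s. bounded above. If $\langle N\rangle_\infty=\infty$, then $\limsup N_t/\psi(\langle N\rangle_t)=\sqrt2$ a.s. For $\eta,y>0$,
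$$\mathbb P\big(\sup_t(N_t-\eta\langle N\rangle_t)>y\big)\le e^{-2\eta y}.$$

**(S3)** If $g$ is a difference of convex functions and $Y$ is adapted, càglàd and $\{0,1\}$-valued, then the Itô-Tanaka formula and integration by parts give
$$Y_tg(B_t)=Y_0g(B_0)+\int_0^tYg'(B)\,dB+\frac12\int_{\mathbb R}\Big(\int_0^tY\,dL^y\Big)g''(dy)+\sum_{s<t}g(B_s)\Delta Y_s.$$

Below, $C$ is a deterministic constant that may change from line to line. The symbol $O(1)$ stands for a quantity bounded by an a.s. finite random variable.

## 4 The dynamic programming equation

Put $I_-=\int_{-\infty}^0|f|$, $I_+=\int_0^\infty f$ and $I=I_-\wedge I_+$. For $v\in\,]0,I[$, define $a(v)<0<b(v)$ and $G(v)$ by
$$\int_{a(v)}^0|f|=v=\int_0^{b(v)}f,\qquad G(v)=\int_{a(v)}^{b(v)}yf(y)\,dy.$$
The function $G$ increases continuously and strictly from $0$ to a limit $G^*\in\,]0,\infty]$. This is the critical cost of [BZ06, (62) and (73)].

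*If $K<G^*$*, we choose $v$ with $G(v)=K$, and set $a=a(v)$, $b=b(v)$, $\alpha=p^{-1}(a)$, $\beta=p^{-1}(b)$. The strategy $Z^*$ enters whenever it is passive and $B\ge b$, and exits whenever it is active and $B\le a$.

*If $K\ge G^*$*, then $I<\infty$, because $G(v)\ge v-\int_0^1f$. We let $a,b$ be the limits of $a(v),b(v)$ as $v\uparrow I$. Thus $a=-\infty$ if and only if $I_-\le I_+$, and $b=\infty$ if and only if $I_+\le I_-$. For $t>0$, we set $Z^*_t=1$ if $I_+>I_-$, and $Z_t^*=0$ otherwise.

Under the assumptions of [BZ06], $Z^*$ is their optimal strategy. In both cases, we define
$$u'(y)=-\mathbf 1_{]a,b[}(y)\int_a^yf,\qquad u(y)=K-\int_y^\infty u'.$$
For $K<G^*$, $u\circ p$ is the difference $w_1-w_0$ of the functions that solve the dynamic programming equation in [BZ06].

**Lemma 1** *The function $u'$ is locally absolutely continuous, with $u''=-f\mathbf 1_{]a,b[}$. It is positive on $]a,b[$, non-decreasing on $]-\infty,0]$ and non-increasing on $[0,\infty[$. Moreover, $u(-\infty)=(K-G^*)^+$, $u(\infty)=K$ and $\int(1+|y|)u'(y)^2\,dy<\infty$.*

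**Proof.** The claims about $u'$ follow from the sign of $f$ and from $\int_a^bf=0$. Fubini's theorem gives $\int u'=\int_a^byf(y)\,dy=K\wedge G^*$. By monotonicity, $u'\le u'(0)$ and $|y|u'(y)\le K$, which proves the last claim. □

Since $0\le u\le K$, the *loss* of a strategy,
$$\begin{aligned}A_t(Z)={}&\frac12\int_0^t\big[(1-Z_s)\mathbf 1_{\{B_s\ge b\}}+Z_s\mathbf 1_{\{B_s\le a\}}\big]|f(B_s)|\,ds\\&+\sum_{s<t}\big[(K-u(B_s))\mathbf 1_{\{\Delta Z_s=1\}}+u(B_s)\mathbf 1_{\{\Delta Z_s=-1\}}\big],\end{aligned}$$
is non-negative and non-decreasing. We have $A(Z^*)=0$ if $K<G^*$, and $A(Z^*)\le K$ otherwise.

**Lemma 2** *For any strategies $Z,Z^\circ$, let $N_t=\int_0^t(Z-Z^\circ)u'(B)\,dB$. Then*
$$\big|D_t(Z,Z^\circ)-N_t+A_t(Z)-A_t(Z^\circ)\big|\le K. \tag{3}$$

**Proof.** Applying (S3) to $Zu(B)$ and rearranging, we obtain
$$R_t(Z)=zu(B_0)-Z_tu(B_t)+\frac12\int_0^tf(B_s)\mathbf 1_{\{B_s\ge b\}}\,ds+\int_0^tZu'(B)\,dB-A_t(Z).$$
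It remains to subtract the same identity for $Z^\circ$. □

## 5 The solution to the problem

When a strategy $Z$ is compared with $Z^*$, we write $A=A(Z)$ and
$$V_t=\langle N\rangle_t=\int_0^t|Z_s-Z^*_s|\,u'(B_s)^2\,ds.$$
The following picture guides the proofs. Moving a threshold by $\delta$ creates a variance of order $\delta$ per cycle. Because of smooth fit, it creates a loss of order only $\delta^2$. Over $n$ cycles, the lead is therefore about $\sqrt{n\delta\Lambda(n)}-n\delta^2$, whose maximum over $\delta$ is of order $\varphi(n)$.

For $K<G^*$ and numbers $\rho_a,\rho_b\in\,]0,\infty[$, we define
$$\kappa_a=\frac2{b-a}\int_a^b(b-y)u'(y)^2\,dy,\qquad \kappa_b=\frac2{b-a}\int_a^b(y-a)u'(y)^2\,dy,$$
$$\Gamma=\frac1{b-a}\Big(\frac{\kappa_a^2}{\rho_a}+\frac{\kappa_b^2}{\rho_b}\Big),\qquad c^*=\frac34\,(2\Gamma)^{1/3}. \tag{4}$$

The first two lemmas show that no strategy can create variance without paying for it.

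**Lemma 3** *Let $K<G^*$ and $0<d<|a|\wedge b$. Suppose that $|f|\ge\rho_a$ a.e. on $[a-d,a+d]$ and $f\ge\rho_b$ a.e. on $[b-d,b+d]$. Let $H_t$ be the number of downcrossings of $[a+d,b-d]$ by time $t$. There are $C,\eta_0>0$ such that, for every strategy $Z$ and $\eta\in\,]0,\eta_0]$,*
$$\eta V_t\le(1+C\eta^2)A_t+\tfrac12\eta^2\Gamma(b-a)(H_t+2)+\eta M^\eta_t\quad\text{for all }t, \tag{5}$$
*where $M^\eta$ is a continuous local martingale with $M_0^\eta=0$ and $\langle M^\eta\rangle_t\le C\int_0^t\mathbf 1_{[a-d,b+d]}(B_s)\,ds$.*

**Lemma 4** *Let $K\ge G^*$ and $I_+>I_-$. There is $C>0$, depending only on $f$ and $K$, with the following property. For every strategy $Z$, there is a random variable $\xi\ge0$ such that $\mathbb P(\xi>y)\le e^{-y/C}$ for $y>0$, and*
$$V_t\le C(A_t+e_t+1)+\xi\quad\text{for all }t, \tag{6}$$
*where $e_t$ is the number of exits before time $t$.*

The third lemma constructs competitors. Suppose that $b<\infty$. A *rule* is a pair $\pi=(a',b')$ with $a-1\le a'\le0$ and $b/2\le b'\le b+\frac12$. It prescribes exit at $a'$ and entry at $b'$. If $a=-\infty$, we allow $a'=-\infty$, which means never exiting. We put
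$$\theta_\pi(y)=1\wedge\frac{(y-a')^+}{b'-a'},\qquad w(\pi)=\frac{K-u(b')+u(a')}{b'-a'}+\int_b^\infty f\,(1-\theta_\pi)+\int_{-\infty}^a|f|\,\theta_\pi,$$
with $\theta_\pi=1$ and $w(\pi)=0$ if $a'=-\infty$.

**Lemma 5** *Let $b<\infty$, $s>0$, $c_1>c_2>0$ and $n_k=k!$. Suppose that there are rules $\pi_k^\pm$, defined for large $k$, such that*
$$n_k\int(\theta_{\pi_k^-}-\theta_{\pi_k^+})\,u'^2\ge(c_1^2+o(1))\frac{\varphi_s(n_k)^2}{2\Lambda(n_k)},\qquad n_k\,w(\pi_k^\pm)\le(c_2+o(1))\,\varphi_s(n_k). \tag{7}$$
*Then $\mathrm L(\varphi_s,c_1-c_2)$ holds.*

We now come to the main result.

**Theorem 6** *Suppose that Assumptions 1 and 2 hold, and fix any initial condition $(x,z)$.*

(i) *Let $K<G^*$, and define $c^*$ by (4). If the essential lower limits of $|f|$ at $a$ and $b$ are at least $\rho_a$ and $\rho_b$, then $\mathrm U(\varphi,c^*)$ holds. If the essential upper limits are at most $\rho_a$ and $\rho_b$, then $\mathrm L(\varphi,c^*)$ holds. In particular, if $h$ and $\sigma$ are continuous at $\alpha$ and $\beta$, then both hold with $\rho_a=|f(a)|$ and $\rho_b=f(b)$.*

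(ii) *Let $K>G^*$ and $I_+\ne I_-$. There is $C>0$, depending only on $f$ and $K$, such that, for every strategy $Z$,*
$$\mathbb P\Big(\sup_{T\ge0}D_T(Z,Z^*)>y\Big)\le Ce^{-y/C}\quad\text{for all }y>0.$$

(iii) *Let $K=G^*$ and $I_+\ne I_-$. Then $\mathrm U(\psi,0)$ holds. Suppose in addition that $|f(y)|\asymp|y|^{-2-s}$ for some $s>0$, as $y\to-\infty$ if $I_+>I_-$, or as $y\to\infty$ if $I_+<I_-$. Then $\mathrm U(\varphi_s,C)$ and $\mathrm L(\varphi_s,c)$ hold for some $0<c\le C<\infty$.*

(iv) *Let $K\ge G^*$ and $I_+=I_-$. Then $\mathrm U(\psi,2\|u'\|_2)$ and $\mathrm L(\psi,\sqrt2\,\|u'\|_2)$ hold, where $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$.*

**Proof.** Fix a strategy $Z$. By (S1), $V_t\le(2\|u'\|_2^2+o(1))\ell_t$. Hence (3) and (S2) imply that, for each $\varepsilon>0$,
$$D_t(Z,Z^*)\le N_t-A_t+2K\le(1+\varepsilon)\sqrt{2V_t\Lambda(\ell_t)}-A_t+O(1). \tag{8}$$

*The upper bound in (i).* Since $c^*$ is continuous in $(\rho_a,\rho_b)$, we may decrease these numbers slightly, so that Lemma 3 applies for all small $d$. Fix $\varepsilon\in\,]0,1[$, and choose $d$ so that $(b-a)/(b-a-2d)<1+\varepsilon$. Put
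$$x_k=(1+\varepsilon)^k,\qquad \lambda_k=\Lambda(x_k),\qquad \eta_k=\Big(\frac{\lambda_k}{2\Gamma x_k}\Big)^{1/3}.$$
By (S1), almost surely, for all large $k$ and all $t$ with $x_{k-1}\le\ell_t\le x_k$,
$$(b-a)(H_t+2)\le(1+\varepsilon)x_k\qquad\text{and}\qquad\langle M^{\eta_k}\rangle_t\le Cx_k.$$
By the maximal inequality, the probability that $|M^{\eta_k}|$ exceeds $x_k^{3/5}$ before its bracket exceeds $Cx_k$ is at most $Cx_k^{-1/5}$. These probabilities are summable. The Borel-Cantelli lemma and (5) therefore give, for large $k$ and the same $t$,
$$\frac{\eta_kV_t}{1+\varepsilon}\le A_t+\tfrac12\eta_k^2\Gamma x_k+\eta_kx_k^{3/5}.$$
Also, the inequality between arithmetic and geometric means gives
$$(1+\varepsilon)\sqrt{2V_t\lambda_k}\le\frac{\eta_kV_t}{1+\varepsilon}+(1+\varepsilon)^3\frac{\lambda_k}{2\eta_k}.$$
Substituting these two bounds in (8), we obtain
$$D_t(Z,Z^*)\le\tfrac12\eta_k^2\Gamma x_k+(1+\varepsilon)^3\frac{\lambda_k}{2\eta_k}+\eta_kx_k^{3/5}+O(1).$$
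Now
$$\tfrac12\eta_k^2\Gamma x_k=\tfrac14(2\Gamma)^{1/3}\varphi(x_k),\qquad \frac{\lambda_k}{2\eta_k}=\tfrac12(2\Gamma)^{1/3}\varphi(x_k),\qquad \eta_kx_k^{3/5}=o(\varphi(x_k)).$$
Since $\varphi(x_k)\le(1+\varepsilon)\varphi(\ell_t)$ for large $k$, the upper limit in Definition 2 is at most $(1+\varepsilon)^4c^*$. We let $\varepsilon\downarrow0$.

*The lower bound in (i).* Take $\eta=(\Lambda(n_k)/(2\Gamma n_k))^{1/3}$ and
$$\delta_a=\eta\kappa_a/\rho_a,\qquad\delta_b=\eta\kappa_b/\rho_b,\qquad\pi_k^\pm=(a\pm\delta_a,\ b\pm\delta_b).$$
Near $(a,b)$, the map $\pi\mapsto\theta_\pi(y)$ is Lipschitz, uniformly in $y$. For $a<y<b$, its partial derivatives at $(a,b)$ are $-(b-y)/(b-a)^2$ and $-(y-a)/(b-a)^2$. Dominated convergence yields
$$\int(\theta_{\pi_k^-}-\theta_{\pi_k^+})\,u'^2=(1+o(1))\frac{\kappa_a\delta_a+\kappa_b\delta_b}{b-a}=(1+o(1))\,\eta\Gamma.$$
Next, since $u''=-f$ on $]a,b[$, we have
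$$w(\pi_k^+)=\frac{\int_a^{a+\delta_a}(a+\delta_a-y)|f(y)|\,dy+\int_b^{b+\delta_b}(b+\delta_b-y)f(y)\,dy}{b-a+\delta_b-\delta_a}.$$
The expression for $w(\pi_k^-)$ is the mirror image, with integrals over $[a-\delta_a,a]$ and $[b-\delta_b,b]$. Hence
$$w(\pi_k^\pm)\le(1+o(1))\frac{\rho_a\delta_a^2+\rho_b\delta_b^2}{2(b-a)}=(1+o(1))\,\tfrac12\eta^2\Gamma.$$
Thus (7) holds with $s=1$, $c_1=(2\Gamma)^{1/3}$ and $c_2=c_1/4$. Lemma 5 gives $\mathrm L(\varphi,c^*)$.

*Part (ii).* Replacing $B$, $f(y)$ and each strategy $Z$ by $-B$, $-f(-y)$ and $1-Z$ interchanges $I_+$ and $I_-$, and changes leads by at most $K$. In (ii) and (iii) we may therefore assume that $I_+>I_-$, so that $a=-\infty$ and $b<\infty$.

If $K>G^*$, then each exit adds at least $K-G^*$ to $A$. Hence (6) gives $V_t\le C(A_t+1)+\xi$, and the first inequality in (8) gives
$$D_t(Z,Z^*)\le(N_t-V_t/C)+\xi/C+1+2K.$$
The claim follows from the exponential inequality in (S2) and the tail bound for $\xi$.

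*Part (iii).* For $r\ge1$, let $P_t(r)$ be the number of excursions from $0$ that have reached $-r$ by time $t$. An exit above $-r$ adds at least $u(-r)>0$ to $A$. Every other exit, except possibly the first, is preceded by an entry. If that entry occurs below $0$, it adds at least $K-u(0)>0$ to $A$. Otherwise, $B$ travels from $0$ to $-r$ between the two switches. Consequently,
$$e_t\le1+P_t(r)+\frac{A_t}{u(-r)}+\frac{A_t}{K-u(0)}.$$
By (6), there is a constant $C_1$, independent of $r$, such that
$$V_t\le C_1\big(A_t/u(-r)+P_t(r)+1\big)+\xi.$$
We use (8) with $(1+\varepsilon)\sqrt2=2$, together with $2\sqrt{V\Lambda}\le\eta V+\Lambda/\eta$. This gives
$$D_t(Z,Z^*)\le C_1\eta P_t(r)+\Lambda(\ell_t)/\eta+O(1), \tag{9}$$
uniformly in $t$, $r\ge1$ and $0<\eta\le u(-r)/C_1$.

For fixed $r$, we have $P_t(r)\sim\ell_t/r$ by (S1). The choice $\eta=(r\Lambda(\ell_t)/(C_1\ell_t))^{1/2}$, which is allowed for large $t$, yields $\mathrm U(\psi,2\sqrt{C_1/r})$. Letting $r\to\infty$ proves $\mathrm U(\psi,0)$.

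Under the tail condition,
$$u(-r)=\int_{-\infty}^{-r}(-r-y)|f(y)|\,dy\asymp r^{-s}.$$
Let $r_k=(2^k/\Lambda(2^k))^{1/(1+2s)}$. By (S1) and Chebyshev's inequality, the probability that $P_t(r_k)>2^{k+1}/r_k$ for some $t$ with $\ell_t\le2^k$ is at most $r_k2^{-k}$, which is summable. For $2^{k-1}\le\ell_t\le2^k$, we use (9) with $r=r_k$ and $\eta=u(-r_k)/C_1$. Almost surely, for large $k$, both main terms are at most $C\varphi_s(2^k)$. This proves $\mathrm U(\varphi_s,C)$ for some $C$.

For the lower bound, take $\pi_k^-=(-\infty,b)$ and $\pi_k^+=(-r,b)$, where $r=R\,(n_k/\Lambda(n_k))^{1/(1+2s)}$ and $R>0$. Then $w(\pi_k^-)=0$,
$$w(\pi_k^+)=\frac{u(-r)}{b+r}\le Cr^{-1-s},\qquad\int(\theta_{\pi_k^-}-\theta_{\pi_k^+})\,u'^2\ge\frac1{b+r}\int_0^b(b-y)u'(y)^2\,dy.$$
So (7) holds with $c_1=c'R^{-1/2}$ and $c_2=CR^{-1-s}$, where $c',C>0$ do not depend on $R$. For large $R$ we have $c_1>c_2$, and Lemma 5 applies.

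*Part (iv).* The upper bound follows from (8) and the bound on $V_t$ that precedes it.

For the lower bound, fix $Z^\circ$. Let $\tau_n=\inf\{t\mid\ell_t>n\}$, and call $]\tau_{j^3},\tau_{(j+1)^3}]$ the $j$-th block. For $i\in\{0,1\}$, let $Q_j^i$ be the integral of $|i-Z^\circ|u'(B)^2$ over this block.

The sum $Q_j^0+Q_j^1$ consists of $(j+1)^3-j^3$ i.i.d. terms that are independent of $\mathcal G_{\tau_{j^3}}$. Each has mean $2\|u'\|_2^2$ and finite variance (see Step 3 in the proof of Lemma 5, with $y^*=0$). Throughout the block, let $Z$ take the value $i_j$ that maximises $\mathbb E[Q_j^i\mid\mathcal G_{\tau_{j^3}}]$. This maximum is at least $\|u'\|_2^2((j+1)^3-j^3)$.

The martingale differences $Q_j^{i_j}-\mathbb E[Q_j^{i_j}\mid\mathcal G_{\tau_{j^3}}]$ have second moments at most $Cj^4$. By $L^2$ convergence and Kronecker's lemma, their partial sums are $o(j^3)$ a.s. Hence the martingale $N$ of Lemma 2 satisfies $\langle N\rangle_t\ge(\|u'\|_2^2-o(1))\ell_t$.

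Since $a=-\infty$ and $b=\infty$, the loss of $Z$ comes only from its switches, so $A_t(Z)=O(\ell_t^{1/3})$. Now (3), $A(Z^\circ)\ge0$ and (S2) give $\mathrm L(\psi,\sqrt2\,\|u'\|_2)$. □

**Remark 1** If $m(\mathbb R)<\infty$, then (2) converts every statement to calendar time. The constant $c$ of the Introduction is $c^*m(\mathbb R)^{-1/3}$, and each upper bound is $o(T)$.

The assumptions of [BZ06] alone bound $|f|$ away from $0$ near $a$ and $b$. They therefore already give a lead of $O(T^{1/3}(\log\log T)^{2/3})$ when $K<G^*$. Under those assumptions, $N$ is also a true martingale in calendar time, so (3) gives $\mathbb E[D_T(Z,Z^*)]\le K$. The cube-root term is thus invisible to the expected criterion.

**Remark 2** In Example 1, $G^*=\infty$, $b=-a=(3K/4)^{1/3}$, and $u'(y)=b^2-y^2$ on $[a,b]$. We find $\kappa_a=\kappa_b=16b^5/15$ and
$$c^*=\tfrac34\big(16b^4/15\big)^{2/3}.$$
In Example 2, $G^*<\infty$ and $I_+>I_-$. The largest possible lead has order $T^{1/3}(\log\log T)^{2/3}$ for $K<G^*$, has order $T^{1/(\nu+1)}(\log\log T)^{\nu/(\nu+1)}$ for $K=G^*$, and is bounded for $K>G^*$. As $\nu$ varies, the critical exponent takes every value in $]0,1/2[$.

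**Remark 3** The best constant is identified only in part (i), when $|f|$ has positive finite limits at $a$ and $b$. Part (iv), and part (iii) under its tail condition, give the exact order with constants that need not match.

## 6 Appendix: Proofs of selected results

**Proof of Lemma 3.** *Step 1: the variance.* Let $q$ vanish outside $]a,b[$, be continuous, and solve $q''=-2u'^2$ in $]a,b[$. Then $q\ge0$, $q'(a+)=\kappa_a$ and $q'(b-)=-\kappa_b$. By concavity,
$$q(y)\le\kappa_a(y-a)\wedge\kappa_b(b-y)\quad\text{on }[a,b].$$
We apply (S3) to $|Z-Z^*|\,q(B)$. The process $Z^*$ jumps only when $q(B)=0$. Apart from its countably many jump times, it equals $1$ when $B=b$ and $0$ when $B=a$. Therefore,
$$V_t\le\int_0^t|Z-Z^*|q'(B)\,dB+\frac{\kappa_b}2\int_0^t(1-Z)\,dL^b+\frac{\kappa_a}2\int_0^tZ\,dL^a+\sum_{s<t}q(B_s)|\Delta Z_s|. \tag{10}$$
Put $\epsilon_a=\eta^2\kappa_a^2/(2\rho_a)$ and $\epsilon_b=\eta^2\kappa_b^2/(2\rho_b)$, so that $\epsilon_a+\epsilon_b=\frac12\eta^2\Gamma(b-a)$.

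*Step 2: late switches.* Let $\delta=\eta\kappa_b/\rho_b$, which is at most $d$ for small $\eta$, and define
$$\chi(y)=\int_b^{y\vee b}\Big(1-\frac{v-b}\delta\Big)^+dv.$$
Then $0\le\chi\le\delta/2$, and $\chi''$ is the unit mass at $b$ minus $\delta^{-1}\mathbf 1_{]b,b+\delta[}$. We apply (S3) to $(1-Z)\chi(B)$ and multiply by $\eta\kappa_b$. Since $\eta\kappa_b/\delta=\rho_b\le f$ a.e. on $]b,b+\delta[$ and $\eta\kappa_b\delta/2=\epsilon_b$, we obtain
$$\begin{aligned}\frac{\eta\kappa_b}2\int_0^t(1-Z)\,dL^b\le{}&\frac12\int_0^t(1-Z_s)f(B_s)\mathbf 1_{\{B_s\ge b\}}\,ds-\eta\kappa_b\int_0^t(1-Z)\chi'(B)\,dB\\&+\epsilon_b\big(1+\#\{\text{entries before }t\text{ at which }B>b\}\big).\end{aligned}$$
The mirror image of this argument bounds $\frac{\eta\kappa_a}2\int_0^tZ\,dL^a$. Its bound involves the other running term of $A$, and $\epsilon_a$ times one plus the number of exits below $a$.

*Step 3: early switches.* For $y\in[b-d,b]$, we have $K-u(y)\ge\rho_b(b-y)^2/2$. Hence
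$$\eta q(y)\le\eta\kappa_b(b-y)\le K-u(y)+\epsilon_b.$$
For $y<b-d$ and small $\eta$, we have $\eta q(y)\le K-u(b-d)\le K-u(y)$. Thus an entry at a level $y\le b$ contributes to $\eta$ times the sum in (10) at most its own loss plus $\epsilon_b$. An entry above $b$ contributes nothing to that sum, and was charged $\epsilon_b$ in Step 2. Exits are symmetric.

If $n_t$ and $e_t$ count the entries and exits before $t$, it follows that
$$\eta V_t\le A_t+\epsilon_b(n_t+1)+\epsilon_a(e_t+1)+\eta M^\eta_t.$$
Here $M^\eta$ collects the three stochastic integrals. Its integrand is bounded uniformly in $\eta$, and vanishes when $B\notin[a-d,b+d]$.

*Step 4: the number of switches.* Pair each entry with the next exit. If the entry occurs at or above $b-d$ and the exit at or below $a+d$, then the pair encloses a downcrossing. Otherwise, it adds at least $c_d=(K-u(b-d))\wedge u(a+d)>0$ to $A$. Hence $n_t\vee e_t\le1+H_t+A_t/c_d$, and (5) follows. □

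**Proof of Lemma 4.** Here $a=-\infty$, $b<\infty$ and $V_t=\int_0^t(1-Z)u'(B)^2\,ds$. Let
$$g=u'^2+\mathbf 1_{[0,b+1]},\qquad c=\int g\Big/\int_b^{b+1}f,$$
and define $q$ by $q(b+1)=0$ and
$$q'(y)=-2\int_{-\infty}^y\big(g-cf\mathbf 1_{[b,b+1]}\big).$$
The function $q'$ vanishes on $[b+1,\infty[$ and is bounded on $[0,b+1]$. For $y\le0$, Lemma 1 gives
$$|q'(y)|\le2u'(y)\int_{-\infty}^yu'\le2Ku'(y).$$
Thus $q$ is bounded and $q'^2\le Cg$.

Put $U_t=\int_0^t(1-Z)g(B)\,ds\ge V_t$ and $M_t=\int_0^t(1-Z)q'(B)\,dB$. There are at most $2e_t+1$ switches before $t$, so (S3), applied to $(1-Z)q(B)$, yields
$$U_t\le M_t+C(A_t+e_t+1).$$
Therefore, (6) holds with $\xi=2\sup_t(M_t-U_t/2)$. Since $\langle M\rangle\le CU$, the tail bound follows from (S2). □

**Proof of Lemma 5.** *Step 1: periods.* Let $y^*=b+1$ and $\tau_n=\inf\{t\mid L_t^{y^*}>2n\}$. We call $]\tau_{n-1},\tau_n]$ the $n$-th period. The pieces of $B$ in different periods are i.i.d., and $\ell_{\tau_n}\sim n$ by (S1).

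Let $Z^\pi$ be the process that starts a period in the active mode and then follows the rule $\pi$. Since $b'<y^*$, it also ends the period in the active mode. We claim that, over one period and for integrable $g\ge0$,
$$\mathbb E\int g(B)\,ds=2\int g,\qquad\mathbb E\int Z^\pi g(B)\,ds=2\int g\,\theta_\pi, \tag{11}$$
and that the expected numbers of entries and of exits are both $1/(b'-a')$.

Suppose first that $a'$ is finite. Between two successive entries, the expected local time at any level $y$ is $2(b'-a')$. Of this, $2((y\wedge b')-a')^+=2(b'-a')\theta_\pi(y)$ accrues in the active mode. The strong law for these cycles shows that the claimed values are the long-run averages per unit of $L^{y^*}/2$. The strong law for periods identifies those averages with the one-period means. For $a'=-\infty$, the claim reduces to the first identity in (11), which does not involve $\pi$.

It follows that the expected loss of $Z^\pi$ over one period is $w(\pi)$.

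*Step 2: the competitor.* Fix $Z^\circ$. For large $k$ and $n_{k-1}<n\le n_k$, put
$$Q_n^\pm=\int_{\tau_{n-1}}^{\tau_n}\big|Z^{\pi_k^\pm}_s-Z^\circ_s\big|\,u'(B_s)^2\,ds.$$
By the triangle inequality and (11),
$$\mathbb E[Q_n^++Q_n^-\mid\mathcal G_{\tau_{n-1}}]\ge2\int(\theta_{\pi_k^-}-\theta_{\pi_k^+})\,u'^2.$$
During the $n$-th period, let $Z$ follow whichever of the two rules has the larger value of $\mathbb E[Q_n^\pm\mid\mathcal G_{\tau_{n-1}}]$. Before the first such period, let $Z$ be active at all positive times. This defines a strategy.

Let $N$ be the martingale of Lemma 2. Over the $n$-th period, the conditional mean increment of $\langle N\rangle$ is at least $\int(\theta_{\pi_k^-}-\theta_{\pi_k^+})u'^2$. That of $A(Z)$ is at most $\max_\pm w(\pi_k^\pm)$.

*Step 3: a law of large numbers.* Let $Y$ be $\langle N\rangle$ or $A(Z)$. From any stopping time in a period, the conditional expectation of the increase of $Y$ during the rest of that period is bounded by a constant independent of $n$. This follows from three observations.

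- From any starting point, the expected local time at $y$ that accrues before $L^{y^*}$ has grown by $2$ is at most $2|y-y^*|+2$. By Lemma 1, this bounds the remaining increase of $\langle N\rangle$.
- The running loss accrues only while $B\in[a-1,a]\cup[b,b+1]$, so the same estimate bounds it.
- Each switch costs at most $K$, and $B$ crosses $[0,b/2]$ between successive switches. After each upcrossing, $B$ reaches $y^*$ before $0$ with probability $b/(2y^*)$. Together with Step 1, this bounds the expected number of remaining crossings.

Let $\zeta_n$ be the increment of $Y$ over the $n$-th period. Taking $Y$ right-continuous, we have
$$\zeta_n^2\le2\int_{]\tau_{n-1},\tau_n]}(Y_{\tau_n}-Y_{s-})\,dY_s.$$
The jumps of $Y$ are at most $K$, so optional projection gives
$$\mathbb E[\zeta_n^2\mid\mathcal G_{\tau_{n-1}}]\le C\,\mathbb E[\zeta_n\mid\mathcal G_{\tau_{n-1}}].$$
A square-integrable martingale converges a.s. where its predictable bracket stays finite, and is of smaller order than the bracket elsewhere [W91, Sections 12.13–12.14]. Hence
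$$\sum_{j\le n}\zeta_j=(1+o(1))\sum_{j\le n}\mathbb E[\zeta_j\mid\mathcal G_{\tau_{j-1}}]+O(1)\quad\text{a.s.}$$
Put $v_k=c_1^2\varphi_s(n_k)^2/(2\Lambda(n_k))$. The ratios of consecutive terms of the sequences $n_k$, $v_k$ and $\varphi_s(n_k)$ tend to infinity. So (7) and Step 2 imply that, almost surely,
$$\langle N\rangle_{\tau_{n_k}}\ge(1-o(1))\,v_k,\qquad A_{\tau_{n_k}}(Z)\le(c_2+o(1))\,\varphi_s(n_k). \tag{12}$$

*Step 4: the iterated logarithm.* Write $N=\tilde B_{\langle N\rangle}$ for a Brownian motion $\tilde B$. Fix a small $\varepsilon>0$ and let $s_k=(1-\varepsilon)^2v_k$.

The probabilities $\mathbb P(|\tilde B_{s_{k-1}}|>2\sqrt{s_{k-1}\log k})$ are summable. For each $\delta\in\,]0,1[$, the independent events
$$\big\{\tilde B_{s_k}-\tilde B_{s_{k-1}}>(1-\delta)\sqrt{2s_k\log k}\big\}$$
have probabilities with a divergent sum. Since $s_{k-1}/s_k\to0$ and $\Lambda(n_k)\sim\log k$, the two Borel-Cantelli lemmas give
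$$\limsup_{k\to\infty}\frac{\tilde B_{s_k}}{\varphi_s(n_k)}\ge(1-\varepsilon)c_1\quad\text{a.s.}$$

Let $t_k$ be the first time at which $\langle N\rangle=s_k$. Then $t_k\to\infty$. By (12), $t_k\le\tau_{n_k}$ for large $k$, and therefore $\varphi_s(\ell_{t_k})\le(1+o(1))\varphi_s(n_k)$. By (3), (12) and $A(Z^\circ)\ge0$,
$$D_{t_k}(Z,Z^\circ)\ge\tilde B_{s_k}-(c_2+o(1))\,\varphi_s(n_k)-K.$$
Thus $\limsup_tD_t(Z,Z^\circ)/\varphi_s(\ell_t)\ge(1-\varepsilon)c_1-c_2$ a.s., whenever the right-hand side is positive. Since $Z$ does not depend on $\varepsilon$, the lemma follows. □

## References

[BCP17] E. Bayraktar, A. Cosso and H. Pham (2017), Ergodicity of robust switching control and nonlinear system of quasi-variational inequalities, *SIAM Journal on Control and Optimization*, **55**, pp. 1915–1953.

[BE10] E. Bayraktar and M. Egami (2010), On the one-dimensional optimal switching problem, *Mathematics of Operations Research*, **35**, pp. 140–159.

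[BKP03] T. A. Belkina, Yu. M. Kabanov and E. L. Presman (2003), On a stochastic optimality of the feedback control in the LQG-problem, *Teoriya Veroyatnostei i ee Primeneniya*, **48**, pp. 661–675.

[BR05] T. A. Belkina and V. I. Rotar (2005), On optimality in probability and almost surely for processes with communication property. II. Continuous time, *Teoriya Veroyatnostei i ee Primeneniya*, **50**, pp. 209–223.

[BS85] M. J. Brennan and E. S. Schwartz (1985), Evaluating natural resource investments, *Journal of Business*, **58**, pp. 135–157.

[BZ06] A. L. Bronstein and M. Zervos (2006), Sequential entry and exit decisions with an ergodic performance criterion, *Stochastics*, **78**, pp. 99–121. Numbering refers to the version of November 27, 2005.

[C64] H. Chernoff (1964), Estimation of the mode, *Annals of the Institute of Statistical Mathematics*, **16**, pp. 31–41.

[DDT01] P. Dai Pra, G. B. Di Masi and B. Trivellato (2001), Pathwise optimality in stochastic control, *SIAM Journal on Control and Optimization*, **39**, pp. 1540–1557.

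[D89] A. Dixit (1989), Entry and exit decisions under uncertainty, *Journal of Political Economy*, **97**, pp. 620–638.

[DWW16] L. Dümbgen, J. A. Wellner and M. Wolff (2016), A law of the iterated logarithm for Grenander's estimator, *Stochastic Processes and their Applications*, **126**, pp. 3854–3864.

[KS88] I. Karatzas and S. E. Shreve (1988), *Brownian Motion and Stochastic Calculus*, Springer-Verlag.

[KP90] J. Kim and D. Pollard (1990), Cube root asymptotics, *The Annals of Statistics*, **18**, pp. 191–219.

[NP98] S. V. Nagaev and E. L. Presman (1998), On the iterated logarithm law in a control problem, *Teoriya Veroyatnostei i ee Primeneniya*, **43**, pp. 364–369.

[RY99] D. Revuz and M. Yor (1999), *Continuous Martingales and Brownian Motion*, 3rd edition, Springer-Verlag.

[SCM24] B. Sayedana, P. E. Caines and A. Mahajan (2024), Concentration of cumulative reward in Markov decision processes, arXiv:2411.18551.

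[W91] D. Williams (1991), *Probability with Martingales*, Cambridge University Press.

[XY26] H. Xia and D. Yao (2026), Optimal two-mode switching with setup costs for a controlled Ornstein-Uhlenbeck process, arXiv:2610.27552.
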